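# Stabilizability gaps of Markov jump linear systems under age-scheduled state feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns mean square stabilization of discrete-time Markov jump linear systems whose mode observations are lost independently with probability $p$. The linear feedback gain is scheduled on the last observed mode and on its age modulo a period. Both the gains and the period may be redesigned for each $p$. We show that a more reliable channel can make stabilization by such controllers impossible, and that the state dimension determines how this can happen. A finite union of disjoint closed intervals in $(0,1]$ is the set of unstabilizable failure probabilities of some scalar plant if and only if every interval contains $1$. It is that of some planar plant if and only if every interval has midpoint at least $1/2$. In dimension three or more, every such union occurs. Moreover, with $n$ states and $m$ inputs, stabilizability is monotone in $p$ for generic plants if $m\ge n-1$. If $m\le n-2$, monotonicity fails on an open set of plants with a suitable number of modes.

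## 1. Introduction

A Markov jump linear system switches among finitely many linear models according to a Markov chain, called the mode. When the controller sees the mode at every instant, mean square stabilizability is characterized by linear matrix inequalities [1]. When the mode is reported over an unreliable channel, the designer must also decide how reliable that channel has to be.

Several design methods cope with incomplete mode information. Cluster observations are treated in [2], and unobserved modes in [3]. The authors in [4] give sufficient conditions for almost sure stabilization with randomly timed observations, and point out that random sampling can outperform periodic sampling. Ogura and Cetinkaya [5] and Ogura, Cetinkaya, Hayakawa, and Preciado [6] schedule the gain on the last observed mode and on the age of that observation, counted modulo a period $T$. They obtain sufficient synthesis conditions, and [6] plots the resulting $H_\infty$ norm against the probability of an observation failure. These works do not determine which sets of failure probabilities admit a stabilizing controller.

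For lost measurements and lost control packets, the classical answer to this question is a critical probability [7, 8]. Blackwell's comparison principle [9] suggests the same answer here, since a good channel can imitate a bad one. That principle, however, need not hold for a restricted class of controllers. For instance, a nonmonotone effect of a delay probability under a linear receiving strategy is observed numerically in [10]. The value of memory also depends on the setting. It is unnecessary for general feedback under arbitrary switching [11], whereas its organization matters in partially observed decision processes [12].

In this paper, we study the set $\mathcal U$ of failure probabilities at which no controller of the form in [6], of any period, is stabilizing. Failures are assumed independent. We call the connected components of $\mathcal U$ *gaps*. Our main result, Theorem 4.4, determines all finite configurations of gaps in $(0,1]$:

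| State dimension | Condition on each gap $[\alpha,\beta]$ |
|---|---|
| $n=1$ | $\beta=1$ |
| $n=2$ | $\alpha+\beta\ge1$ |
| $n\ge3$ | none |

The planar case rests on a reflection law: stabilizability at $p$ implies stabilizability on $[0,\min\{p,1-p\}]$. We also prove that, if all input matrices have rank at least $n-1$, then the controllers of [6] stabilize whenever any finite-state scheduling of linear gains does. For such plants, stabilizability is monotone in $p$. With $m\le n-2$ inputs, monotonicity can fail in a way that survives all small perturbations of the plant. These results concern the existence of stabilizing gains, so they are unrelated to the conservatism of any synthesis method.

Section 2 states the problems. Section 3 proves the monotonicity and reflection laws. Section 4 constructs plants with prescribed gaps, and Section 5 gives explicit instances.

### Notation

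We write $[N]=\{1,\dots,N\}$. The Euclidean norm is $\|\cdot\|$, the standard unit vectors are $e_i$, and the coordinates of a vector $x$ are $x_i$. Inequalities between symmetric matrices refer to the positive semidefinite order. Probability, expectation, and indicator functions are denoted by $\Pr(\cdot)$, $E[\cdot]$, and $\mathbb 1(\cdot)$.

## 2. Problem formulation

A *plant* is a system
$$
\Sigma:\quad x(k+1)=A_{r(k)}x(k)+B_{r(k)}u(k),
$$
where $A_i\in\mathbb R^{n\times n}$, $B_i\in\mathbb R^{n\times m}$, and $r$ is a Markov chain on $[N]$ with transition matrix $P$. For fixed $n,m,N$, plants carry the Euclidean topology of the data $(A_i,B_i,P)$, with $P$ stochastic. At each time $k\ge1$, the observation of $r(k)$ fails with probability $p$, independently of $r$ and of the other observations.

### 2.1. Age-scheduled state feedback

It is convenient to place the controllers of [6] in a larger class.

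**Definition 2.1.** A *scheduler* consists of a finite set $\mathfrak C$, gains $K_c\in\mathbb R^{m\times n}$ for $c\in\mathfrak C$, a map $c\mapsto c^+$ on $\mathfrak C$, and a map $\phi:\mathfrak C\times[N]\to\mathfrak C$. It applies $u(k)=K_{c(k)}x(k)$, where
$$
c(k+1)=\begin{cases}\phi(c(k),r(k+1)),&\text{if $r(k+1)$ is observed},\\ c(k)^+,&\text{otherwise}.\end{cases}
$$
The scheduler is *resetting* if $\phi(c,j)=c_j$ does not depend on $c$. An *age controller* of period $T$ is a resetting scheduler with $\mathfrak C=[N]\times[T]$ and
$$
c_j=(j,1),\qquad (\gamma,\delta)^+=(\gamma,\delta+1)\ \ (\delta<T),\qquad (\gamma,T)^+=(\gamma,1).
$$

Age controllers are precisely the controllers of [6]. The index $\gamma$ is the last observed mode, and $\delta-1$ is its age modulo $T$.

### 2.2. Stabilizability gaps

**Definition 2.2.** A scheduler *stabilizes $\Sigma$ at $p$* if there are $C>0$ and $\mu\in[0,1)$ such that
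$$
E[\|x(k)\|^2]\le C\mu^k\|x(0)\|^2
$$
for all $x(0)$, $r(0)$, $c(0)$, and $k\ge 0$. We let $\mathcal U(\Sigma)$ be the set of $p\in[0,1]$ at which no age controller stabilizes $\Sigma$. Its connected components are the *gaps* of $\Sigma$. The plant is *monotone* if $p\in\mathcal U(\Sigma)$ implies $[p,1]\subset\mathcal U(\Sigma)$.

For age controllers, this is the stability notion of [6], specialized to independent failures. We consider two problems.

**Problem 2.3 (Location of gaps).** For each $n$, determine which finite unions of closed intervals in $(0,1]$ equal $\mathcal U(\Sigma)$ for a plant of dimension $n$.

**Problem 2.4 (Generic monotonicity).** Determine the pairs $(n,m)$ such that, for every $N$, all plants in an open dense set are monotone.

## 3. Analysis of the stabilizable failure probabilities

Under any scheduler, the pair $(r,c)$ is a Markov chain. As in [5, 6], the closed loop is therefore a Markov jump linear system, with matrices $A_{i,c}=A_i+B_iK_c$. The standard Lyapunov criterion [1, Chapter 3] takes the following form.

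**Lemma 3.1.** *A scheduler stabilizes $\Sigma$ at $p$ if and only if there are matrices $V_{i,c}\ge0$ such that, for all $i$ and $c$,*
$$
V_{i,c}\ge I+A_{i,c}^\top W_{i,c}A_{i,c},\qquad
W_{i,c}=\sum_jP_{ij}\bigl[(1-p)V_{j,\phi(c,j)}+pV_{j,c^+}\bigr].\tag{1}
$$

We call such a family $V$ a *certificate*. After a small perturbation of $(p,\Sigma)$, the family $2V$ is a certificate. Thus a stabilizing scheduler remains stabilizing under small perturbations, and $\mathcal U(\Sigma)$ is closed.

We first show that counting the age modulo $T$ costs nothing when $T$ is free.

**Lemma 3.2.** *If a resetting scheduler stabilizes $\Sigma$ at $p$, then $p\notin\mathcal U(\Sigma)$.*

*Proof.* Take a certificate and $\Gamma>1$ with $I\le V_{i,c}\le\Gamma I$ for all $i,c$. Setting $\mu=1-1/\Gamma$, we have $A_{i,c}^\top W_{i,c}A_{i,c}\le\mu V_{i,c}$. Choose $T$ so large that $\vartheta=\Gamma^{1/T}$ satisfies $\vartheta\mu<1$.

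Let $c_{\gamma,\delta}$ be the state reached from $c_\gamma$ after $\delta-1$ failures. Define
$$
K_{\gamma,\delta}=K_{c_{\gamma,\delta}},\qquad V'_{i,(\gamma,\delta)}=\vartheta^{\delta-1}V_{i,c_{\gamma,\delta}}.
$$
Then
$$
V'_{j,(j,1)}\le\vartheta^\delta V_{j,c_j},\qquad V'_{j,(\gamma,\delta)^+}\le\vartheta^\delta V_{j,c_{\gamma,\delta}^+}.
$$
The second inequality is an equality for $\delta<T$. For $\delta=T$ it follows from $I\le V\le\vartheta^TI$.

Let $W'$ be formed from $V'$ as in (1), for this age controller. We obtain
$$
A_{i,(\gamma,\delta)}^\top W'_{i,(\gamma,\delta)}A_{i,(\gamma,\delta)}\le\vartheta\mu\, V'_{i,(\gamma,\delta)}.
$$
Since $V'\ge I$, the family $V'/(1-\vartheta\mu)$ is a certificate. ∎

An observation tells a resetting scheduler the current mode, but it also erases the scheduler's memory. For the first of the following two kinds of modes, the erasure can be made harmless.

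**Definition 3.3.** Mode $i$ is *narrow* if $\operatorname{rank}[A_i\ B_i]\le\operatorname{rank}B_i+1$. It is *passive* if $B_i=0$.

A mode with $\operatorname{rank}B_i\ge n-1$ is narrow. Hence every mode of a scalar plant is narrow, and every mode of a planar plant is narrow or passive.

**Lemma 3.4.** *Suppose that a scheduler stabilizes $\Sigma$ at $p$, and that $\phi(c,j)$ is independent of $c$ whenever $j$ is not narrow. Then some resetting scheduler has a certificate at $p$ satisfying*
$$
V_{j,c_j}\le V_{j,c}\quad\text{for all narrow $j$ and all $c$}.\tag{2}
$$

*Proof.* For $W>0$, define the positive semidefinite matrix $\mathcal R_j(W)$ by
$$
x^\top\mathcal R_j(W)x=\min_u\,(A_jx+B_ju)^\top W(A_jx+B_ju).
$$
A linear feedback attains this minimum. The form vanishes on the subspace $\{x:A_jx\in\operatorname{im}B_j\}$, whose codimension is at most one if $j$ is narrow. For such $j$, all the matrices $\mathcal R_j(W)$ are nonnegative multiples of a single matrix. In particular, they are totally ordered.

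Take a certificate $V$. For each narrow $j$, choose $c_j^*\in\mathfrak C$ minimizing $\mathcal R_j(W_{j,c})$ over $c$. Add a new state $c_j$ with the same outgoing transitions as $c_j^*$ and with a gain attaining $\mathcal R_j(W_{j,c_j^*})$. Then $W_{i,c_j}=W_{i,c_j^*}$ for every $i$. We extend the certificate by
$$
V_{i,c_j}=I+A_{i,c_j}^\top W_{i,c_j^*}A_{i,c_j}.
$$
For every old or new state $c$, the matrix $W_{j,c}$ is among those used in the minimization. Therefore
$$
V_{j,c}\ge I+\mathcal R_j(W_{j,c})\ge I+\mathcal R_j(W_{j,c_j^*})=V_{j,c_j}.
$$
Finally, redefine $\phi(c,j)=c_j$ for all narrow $j$ and all $c$. The scheduler is now resetting. The matrices $W_{i,c}$ can only decrease, so (1) still holds. ∎

If all modes are narrow, the last observation and its age are thus as useful for stabilization as any finite memory.

**Theorem 3.5.** *Assume that every mode is narrow. If some scheduler stabilizes $\Sigma$ at $p$, then $[0,p]\cap\mathcal U(\Sigma)=\emptyset$. In particular, $\Sigma$ is monotone.*

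*Proof.* Take the scheduler and certificate from Lemma 3.4. By (2), the matrices $W_{i,c}$ in (1) do not increase when $p$ is replaced by $q\le p$. Hence $V$ is a certificate at $q$, and Lemma 3.2 applies. ∎

When passive modes are allowed, a weaker law survives.

**Theorem 3.6 (Reflection law).** *Assume that every mode is narrow or passive, as is the case when $n=2$. If $p\in[0,1]\setminus\mathcal U(\Sigma)$, then*
$$
[0,\min\{p,1-p\}]\cap\mathcal U(\Sigma)=\emptyset .
$$

*Proof.* Apply Lemma 3.4 to a stabilizing age controller, and use the resulting scheduler and certificate. Let $\tau\le\infty$ be the first time $k\ge1$ at which $r(k)$ is narrow. For failure probability $q$ and initial condition $(x,i,c)$, define
$$
J^q_{i,c}(x)=E\Bigl[\sum_{k=0}^{\tau-1}\|x(k)\|^2+\mathbb 1(\tau<\infty)\,x(\tau)^\top V_{r(\tau),c(\tau)}x(\tau)\Bigr].
$$
Iterate (1) up to time $\min\{\tau,h\}$, discard the terminal term on $\{\tau>h\}$, and let $h\to\infty$. Monotone convergence gives
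$$
J^p_{i,c}(x)\le x^\top V_{i,c}x.\tag{3}
$$

Now fix $0\le q\le\min\{p,1-p\}$, and condition on the whole path of $r$. The modes at times $1\le k<\tau$ are passive. Thus the plant states up to time $\tau$ do not depend on the observations. These enter only when $\tau<\infty$, through the quantity
$$
\Delta=x(\tau)^\top\bigl(V_{r(\tau),c(\tau)}-V_{r(\tau),c_{r(\tau)}}\bigr)x(\tau),
$$
which is nonnegative by (2).

Because the scheduler is resetting, $\Delta$ is determined by the last observation time in $\{1,\dots,\tau\}$. If that time is $\tau$, then $\Delta=0$. It equals $\tau-a$, where $1\le a<\tau$, with probability $(1-q)q^a$. There is no observation with probability $q^\tau$. Since $q\le p$ and $q(1-q)\le p(1-p)$, we have
$$
(1-q)q^a\le(1-p)p^a\quad(a\ge1),\qquad q^\tau\le p^\tau .
$$
Hence $J^q\le J^p$. By (3), we can write $J^q_{i,c}(x)=x^\top\bar V_{i,c}x$ with $0\le\bar V_{i,c}\le V_{i,c}$.

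Let $\tilde V_{j,c}$ equal $V_{j,c}$ for narrow $j$, and $\bar V_{j,c}$ otherwise. Conditioning on the first transition yields
$$
\bar V_{i,c}=I+A_{i,c}^\top\Bigl(\sum_jP_{ij}\bigl[(1-q)\tilde V_{j,c_j}+q\tilde V_{j,c^+}\bigr]\Bigr)A_{i,c}.
$$
As $\tilde V\ge\bar V$, the family $\bar V$ is a certificate at $q$. Lemma 3.2 completes the proof. ∎

## 4. Design of plants with prescribed gaps

We now show that Section 3 contains every restriction on finite configurations of gaps. We then solve Problem 2.4.

### 4.1. A single interior gap

Fix $0<\alpha\le\beta<1$. We begin by describing $[\alpha,\beta]$ in terms of the probabilities $g_j(p)=(1-p)p^j$.

**Lemma 4.1.** *There are an integer $d\ge0$ and numbers $\lambda_d,\lambda_{d+1}\ge0$ such that $g=\lambda_dg_d+\lambda_{d+1}g_{d+1}$ satisfies*
$$
\{p\in[0,1]:g(p)\ge1\}=[\alpha,\beta].
$$
*If $\alpha+\beta\ge1$, one can take $d\ge1$.*

*Proof.* Put $D(f)=f(\beta)-f(\alpha)$ if $\alpha<\beta$, and $D(f)=f'(\alpha)$ otherwise. We have $D(g_0)<0$, and $D(g_j)>0$ for all large $j$. Also, $D(g_1)$ has the sign of $1-\alpha-\beta$.

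Let $d$ be the largest index with $D(g_d)\le0$. Some convex combination $g$ of $g_d$ and $g_{d+1}$ satisfies $D(g)=0$. Scale it so that $g(\alpha)=1$. The claim follows because $g$ is continuous on $[0,1]$ and $\log g$ is strictly concave on $(0,1)$. ∎

With $d$ chosen as in this proof, we construct a single-input plant $\Sigma_{\alpha,\beta}$. Set
$$
(n,s)=\begin{cases}(2,1),&d\ge1,\\(3,0),&d=0,\end{cases}\qquad
a_j=3\sqrt{\lambda_j/2},\qquad b=\frac{6}{\sqrt{(1-\beta)\alpha^{d+4}}}.
$$

The mode moves in *rounds* of $\ell=d+5$ steps, numbered $0,\dots,d+4$. Step $0$ is spent in a mode called the *hub*. The chain then selects one of nine *tracks* uniformly at random, passes through that track's own $d+4$ modes, and returns to the hub. The tracks are
$$
\mathsf M_{j,\xi},\quad \mathsf X_\xi,\quad \mathsf Y,\quad \mathsf Z,\quad \mathsf G\qquad(j\in\{d,d+1\},\ \xi=\pm1).
$$

At the hub, the next state is $(x_1,x_2)$ if $n=2$, and $(x_1,x_2,u)$ if $n=3$. Let $v$ denote the input applied at step $s$. Thus, at step $1$, we have $v=u$ if $n=2$ and $v=x_3$ if $n=3$. On the tracks, the next state is the following function of the current state and input.

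| Track | Step $1$ | Step $d+2$ | Step $d+3$ | Step $d+4$ |
|---|---|---|---|---|
| $\mathsf M_{j,\xi}$ | $a_j(x_1-v)e_1$ | $x_1e_1$ | $x_1e_1$ | $x_1e_1$ |
| $\mathsf X_\xi$ | $bx_1e_1$ | $\xi x_1e_1+ue_2$ | $(\xi x_1-u)e_1$ | $(x_1-u)e_1$ |
| $\mathsf Y$ | $bx_1e_1$ | $ue_1$ | $x_1e_1$ | $(x_1-u)e_1$ |
| $\mathsf Z$ | $bve_1$ | $x_1e_2$ | $ue_1$ | $(x_1-u)e_1$ |
| $\mathsf G$ | $bx_2e_1$ | $x_1e_1$ | $x_1e_1$ | $ue_2$ |

At steps $2,\dots,d+1$, the next state is $x_1e_1$. There is one modification to these rules: on $\mathsf M_{j,\xi}$ with $j>s$, the term $\xi(u-x_1)e_1$ is added to the next state at step $j$.

The tracks have the following roles. At the end of a round, the state lies on one of two axes, and observing the hub erases the controller's knowledge of which one. Track $\mathsf G$ then forces a small gain at the last step. With such a gain, the tracks $\mathsf X_\xi,\mathsf Y,\mathsf Z$ cancel any benefit from $v\ne0$. They do so through a signal written by one input and read by another, a mechanism familiar from [13]. This leaves the growth factor $g(p)$ produced by the tracks $\mathsf M_{j,\xi}$.

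For a given round, let $w$ be the state at its hub and $w'$ the state at the next hub. Let $\mathcal A_j$ be the event that step $0$ is observed and steps $1,\dots,j$ are not. This event has probability $g_j(p)$ and is independent of $w$ and of the track.

**Proposition 4.2.** *If $p\in[\alpha,\beta]$, no resetting scheduler stabilizes $\Sigma_{\alpha,\beta}$ at $p$.*

*Proof.* Let $K^{(k)}$ be the gain used after an observation of the hub followed by $k$ failures. Put
$$
\epsilon=K^{(d+2)}e_1,\quad \omega=K^{(d+3)}e_1,\quad \kappa=K^{(d+3)}e_2,\quad \theta=K^{(d+4)}e_1 .
$$
On $\mathcal A_s$, the input $v$ is a fixed linear function of $w$, independent of the track. In this proof, $v$ denotes that function. On $\mathcal A_{d+4}$, the table gives
$$
w'=\begin{cases}
b(1-\theta)(1-\kappa\epsilon-\xi\omega)w_1e_1,&\text{on }\mathsf X_\xi,\\
b(1-\theta)\epsilon w_1e_1,&\text{on }\mathsf Y,\\
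b(1-\theta)\kappa ve_1,&\text{on }\mathsf Z,\\
b\theta w_2e_2,&\text{on }\mathsf G.
\end{cases}\tag{4}
$$
Our choice of $b$ ensures $b^2g_{d+4}(p)/9\ge4$. If $|\theta|\ge1/2$, track $\mathsf G$ alone yields $E[(w_2')^2\mid w]\ge w_2^2$.

Suppose instead that $|\theta|<1/2$, so that $(1-\theta)^2\ge1/4$. On track $\mathsf M_{j,\xi}$ and the event $\mathcal A_j$, we have $w_1'=a_j(w_1-v)+\xi z$, with $z$ independent of $\xi$. Summing over $\xi$ and $j$, these four tracks contribute at least $g(p)(w_1-v)^2$ to $E[(w_1')^2\mid w]$. Using (4) and $g(p)\ge1$, we obtain
$$
\begin{aligned}
E[(w_1')^2\mid w]&\ge\bigl[(w_1-v)^2+\kappa^2v^2\bigr]+\bigl[(1-\kappa\epsilon)^2+\epsilon^2\bigr]w_1^2\\
&\ge\frac{\kappa^2}{1+\kappa^2}w_1^2+\frac1{1+\kappa^2}w_1^2=w_1^2 .
\end{aligned}
$$
The second line follows by minimizing the two brackets over $v$ and $\epsilon$, respectively.

Start at the hub with $x(0)=e_1+e_2$ and with the scheduler in the hub's reset state. The first hub then counts as observed, which preserves these lower bounds. In both cases, $E[\|x(k\ell)\|^2]\ge1$ for every $k$. ∎

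For $p\notin[\alpha,\beta]$, choose $\epsilon>0$ such that
$$
\mu=g(p)+b^2\epsilon^2/9<1 .
$$
We describe a resetting scheduler by a *tail* and a collection of *prefixes*. The tail is a cycle that applies $u=x_1$ for $h$ steps and then $u=0$ for $h'$ steps, where $h,h'\ge2\ell$ are arbitrary. Observing a mode starts the prefix of that mode, which covers the rest of the round, including the current step. Unless another observation intervenes, the scheduler then enters the tail at its beginning. The prefixes are as follows.

* *After the hub.* Apply $u=0$ at steps $s$ and $d+4$, $u=\epsilon x_1$ at step $d+2$, $u=x_2/\epsilon$ at step $d+3$, and $u=x_1$ at the other steps.
* *After a mode of a track.* Make the next state zero at the track's *clearing step*, if that step has not passed. Apply $u=0$ at the other steps.

The clearing step is $d+4$ on $\mathsf X_\xi,\mathsf Y,\mathsf Z$, where we use $u=x_1$, and on $\mathsf G$, where we use $u=0$. On $\mathsf M_{j,\xi}$ with $j\ge1$, it is step $j$. There we use $u=x_1$ if $j=s$, and otherwise we cancel the next state by a linear feedback acting through the added term. The tracks $\mathsf M_{0,\xi}$ have no clearing step.

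**Proposition 4.3.** *If $p\notin[\alpha,\beta]$, this scheduler stabilizes $\Sigma_{\alpha,\beta}$ at $p$. It still does so if we add finitely many states, with arbitrary gains, that lead into the tail under repeated failures.*

*Proof.* We consider complete rounds starting at positive times and establish three facts. Note that a zero state remains zero.

*(a) If a round contains an observation, then $w_2'=0$.* Only $\mathsf G$ can produce $w_2'\neq0$. On that track, both kinds of prefix apply $u=0$ at the last step.

*(b) If the preceding round contained an observation and the present hub is not observed, then $w'=0$.* The present round starts at the beginning of the tail, and $w_2=0$ by (a). Track $\mathsf G$ therefore gives zero. On $\mathsf X_\xi,\mathsf Y,\mathsf Z$, the last input is $u=x_1$, whether or not a new observation occurs. On $\mathsf M_{j,\xi}$, an observation in steps $1,\dots,j$ leads to clearing. Without such an observation, $v=w_1$ and the added term vanishes.

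*(c) There is an integer $R$ such that any $R$ consecutive rounds without observations end with zero state.* The scheduler reaches the tail in bounded time, and each of the two blocks of the tail contains a complete round. A round with $u=x_1$ throughout gives $w_1'=0$. A round with $u=0$ throughout gives $w_2'=0$. Within the tail, $w_i=0$ implies $w_i'=0$ for $i=1,2$. A third coordinate, if present, is zero at the end of every round.

By (b) and (c), in every round after the $R$th, either $w=0$ or the preceding round contained an observation. In the latter case, $w'\ne0$ requires that the hub be observed.

If the hub is observed, the tracks $\mathsf X_\xi,\mathsf Y,\mathsf Z,\mathsf G$ are cleared unless $\mathcal A_{d+4}$ occurs. On that event, (4) applies with $v=\omega=\theta=0$ and $\kappa\epsilon=1$. Only $\mathsf Y$ survives, and it gives $w'=b\epsilon w_1e_1$. Track $\mathsf M_{j,\xi}$ survives only on $\mathcal A_j$, where $w'=a_jw_1e_1$. Consequently, in every round after the $R$th,
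$$
E[\|w'\|^2]\le\Bigl(\sum_{j=d}^{d+1}\tfrac29a_j^2g_j(p)+\tfrac19b^2\epsilon^2\Bigr)E[\|w\|^2]=\mu E[\|w\|^2].
$$
The state grows by at most a fixed factor during the initial transient and within a round. This proves stability. ∎

### 4.2. Classification of finite configurations

The following theorem solves Problem 2.3.

**Theorem 4.4.** *Let $U$ be the union of finitely many pairwise disjoint intervals $[\alpha_\nu,\beta_\nu]\subset(0,1]$, with single points allowed. There is a plant of dimension $n$ with $\mathcal U(\Sigma)=U$ if and only if one of the following holds:*

1. *$n=1$ and $\beta_\nu=1$ for every $\nu$;*
2. *$n=2$ and $\alpha_\nu+\beta_\nu\ge1$ for every $\nu$;*
3. *$n\ge3$.*

*In each case, the plant can be chosen with one input and an irreducible aperiodic mode chain.*

*Proof.* *Necessity.* The case $n=1$ follows from Theorem 3.5. Let $n=2$ and $\beta_\nu<1$. Every $p$ slightly larger than $\beta_\nu$ lies outside $U$, so Theorem 3.6 gives $\alpha_\nu>\min\{p,1-p\}$. Since $\alpha_\nu<p$, this means $\alpha_\nu>1-p$. Letting $p\downarrow\beta_\nu$ gives $\alpha_\nu+\beta_\nu\ge1$. If $\beta_\nu=1$, this inequality is automatic.

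*A gap containing $1$.* Let $\Sigma_{\alpha,1}$ be the scalar plant with $A_i=\pm\alpha^{-1/2}$ and $B_i=1$, whose two modes are drawn independently with equal probabilities. If the observation fails at a time $k\ge1$, the gain and $x(k)$ are independent of $r(k)$. Hence
$$
E[x(k+1)^2]\ge(p/\alpha)E[x(k)^2].
$$
When $x(0)\neq0$, at least one initial mode gives $x(1)\ne0$. Thus no scheduler is stabilizing for $p\ge\alpha$.

For $p<\alpha$, give mode $i$ the one-step prefix $u=-A_ix_1$, followed by the tail above. The first observation makes the state zero. In the absence of observations, each period of the tail multiplies the contribution to the second moment by
$$
(p/\alpha)^{h+h'}(1+\alpha)^h .
$$
For any given $h$, this is less than one if $h'$ is large. The scheduler is then stabilizing, also after adding states that lead into the tail.

*Sufficiency.* By Lemma 4.1, the assumed conditions ensure that every $\Sigma_\nu=\Sigma_{\alpha_\nu,\beta_\nu}$ has dimension at most $n$. Pad its matrices with zeros to dimension $n$. The added coordinates vanish after one step, so the preceding conclusions are unchanged.

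Form $\Sigma$ from the disjoint union of these mode sets and one further mode $*$, with $A_*=0$ and $B_*=0$. From $*$, the chain moves uniformly to any mode, including $*$. From a mode of $\Sigma_\nu$, it moves to $*$ with probability $3/4$, and otherwise follows the transition law of $\Sigma_\nu$. This chain is irreducible and aperiodic. Finally, multiply all the matrices $A_i$ and $B_i$ by $2$.

Fix a resetting scheduler and an initial mode in $\Sigma_\nu$. Let $x^\nu$ be the trajectory of $\Sigma_\nu$ under the same scheduler and initial condition. For $k\ge1$,
$$
E[\|x(k)\|^2]=4^k\,4^{-(k-1)}E[\|x^\nu(k)\|^2]=4E[\|x^\nu(k)\|^2].
$$
Therefore the scheduler stabilizes $\Sigma$ exactly when it stabilizes every $\Sigma_\nu$. Proposition 4.2 and the scalar lower bound give $U\subset\mathcal U(\Sigma)$.

If $p\notin U$, attach the prefixes of all the $\Sigma_\nu$ to one common tail, and give $*$ the prefix $u=0$. Choose $h$ at least twice every round length, and then choose $h'\ge h$ large enough for the scalar component, if there is one. By Proposition 4.3 and the scalar argument, this scheduler stabilizes every $\Sigma_\nu$. Lemma 3.2 gives $p\notin\mathcal U(\Sigma)$. ∎

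### 4.3. Gaps that persist under perturbation

The plants above have many zero entries. The next theorem solves Problem 2.4 and shows when nonmonotonicity can occur without such special structure.

**Theorem 4.5.** *Let $n,m\ge1$.*

1. *If $m\ge n-1$, then for every $N$ the monotone plants contain an open dense set.*
2. *If $m\le n-2$ and $0<\zeta<1/2$, then for some $N$ there is a nonempty open set of plants satisfying*
$$
[\zeta,1-\zeta]\subset\mathcal U(\Sigma)\subset(0,1).
$$

*Proof.* If $m\ge n-1$, the condition that $\operatorname{rank}B_i\ge n-1$ for all $i$ is open and dense. Statement 1 follows from Theorem 3.5.

For statement 2, use a hub with next state $(x_1,x_2,u_1,\dots,u_m,0,\dots,0)$. It is followed by one of $J=2+n^2(n+m)^2$ equally likely tracks of two steps each, after which the chain returns to the hub. Put $\pi_0=\zeta^3/(2J)$ and choose $\Lambda>2\pi_0^{-1/2}$. Write $\Theta_i=[A_i\ B_i]$. The tracks are as follows.

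* Track 1 has next states $\Lambda x_1e_1$ and then $(x_1-u_1)e_1$.
* Track 2 has next states $\Lambda x_2e_1$ and then $u_1e_2$.
* For each ordered pair $(L,L')$ of standard basis matrices of $\mathbb R^{n\times(n+m)}$, one track has $\Theta=\eta L$ at its first step and $\Theta=L'$ at its second.

First let $\eta=0$. If the gain at the last step has $(1,1)$ entry $\theta$, the transition matrices of a round along tracks 1 and 2 are
$$
\Lambda(1-\theta)e_1e_1^\top,\qquad \Lambda\theta e_2e_2^\top.\tag{5}
$$
The other tracks give zero. At $p=0$, choose $\theta=1$ on track 1 and $\theta=0$ on track 2. At $p=1$, use period six, with $u_1=x_1$ for three steps, $u_1=0$ for three steps, and the other inputs zero. Then $\theta$ alternates between $0$ and $1$ from round to round, so two rounds annihilate the state. Both age controllers are stabilizing.

By Lemma 3.1, we can fix $\eta>0$ so small that both remain stabilizing. Call the resulting plant $\Sigma^\circ$. Every plant near $\Sigma^\circ$ satisfies $\mathcal U(\Sigma)\subset(0,1)$.

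Suppose that the other inclusion fails arbitrarily close to $\Sigma^\circ$. There is then a sequence of plants converging to $\Sigma^\circ$, each stabilized by an age controller at some $p\in[\zeta,1-\zeta]$. We suppress the sequence index. Let $K^{(k)}$ be the gain used after an observed hub and $k$ failures, and set
$$
\hat K_k=\begin{bmatrix}I\\K^{(k)}\end{bmatrix},\qquad
F=\Theta_{\rm hub}\hat K_0,\qquad Y=\hat K_1F,\qquad
\Phi_t=\Theta_{t,2}\hat K_2\Theta_{t,1}Y,
$$
where $\Theta_{t,1}$ and $\Theta_{t,2}$ belong to the two modes of track $t$.

Far enough along the sequence, the probability of following track $t$ unobserved and returning to an observed hub is at least $\pi_0$. Starting from an observed hub, we thus have
$$
E[\|x(3k)\|^2]\ge\pi_0^k\|\Phi_t^kx(0)\|^2 .
$$
Hence every $\Phi_t$ has spectral radius at most $\pi_0^{-1/2}$, and the traces of the $\Phi_t$ are bounded.

Let $|\cdot|$ denote the largest absolute entry of a matrix. For $L=e_ie_j^\top$ and $L'=e_{i'}e_{j'}^\top$, we have $\operatorname{tr}(L'\hat K_2LY)=(\hat K_2)_{j'i}Y_{ji'}$. Since the plants converge to $\Sigma^\circ$, it follows that
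$$
\max_t|\operatorname{tr}\Phi_t|\ge(\eta-o(1))\,|\hat K_2|\,|Y|.
$$
Thus $|\hat K_2||Y|$ is bounded. Because $|\hat K_2|\ge1$, the matrix $Y$ is bounded, and so is its upper block $F$.

The hub's input matrix converges to a matrix of full column rank, so $K^{(0)}$ is bounded. The first two rows of $F$ therefore converge to $e_1^\top$ and $e_2^\top$. In particular, $\liminf|Y|\ge1$, which shows that $K^{(2)}$ is bounded as well.

Pass to a subsequence on which $K^{(2)}$ converges, and let $\theta$ be the limit of its $(1,1)$ entry. Then $\Phi_1$ and $\Phi_2$ converge to the matrices in (5). One of these has spectral radius at least $\Lambda/2>\pi_0^{-1/2}$. This contradicts the continuity of the spectral radius. ∎

## 5. Examples

We illustrate Section 4.1 with three plants whose gaps are known exactly.

**Example 5.1 (A symmetric gap).** For $[\alpha,\beta]=[1/3,2/3]$, we have $d=1$ and $g(p)=\tfrac92p(1-p)$. The constants are $a_1=9/2$, $a_2=0$, and $b=162$. The resulting planar plant has 46 modes. An age controller can stabilize it if and only if $p<1/3$ or $p>2/3$. Hence the bound $1-p$ in Theorem 3.6 is sharp.

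Suppose that the channel has $p=1/2$. Discarding each received observation independently with probability $1/2$ raises the effective failure probability to $3/4$ and makes stabilization possible. The gap arises because an age controller must reset at every observation it receives.

**Example 5.2 (A one-point gap).** Taking $g(p)=4p(1-p)$, $a_1=3\sqrt2$, $a_2=0$, and $b=48$ gives a planar plant with $\mathcal U(\Sigma)=\{1/2\}$.

**Example 5.3 (A gap that requires three states).** For $[\alpha,\beta]=[1/10,1/5]$, we have $d=0$ and $g(p)=(1-p)(35+50p)/36$. The plant has three states and 37 modes. By Theorem 3.6, no planar plant has this gap, whatever its numbers of modes and inputs.

## 6. Conclusion

We have classified, in every state dimension, the finite configurations of gaps in $(0,1]$ for linear gains scheduled on the last observed mode and its age, under independent observation failures. Scalar plants are monotone, planar plants obey a reflection law about $1/2$, and three states remove every restriction. Monotonicity is generic for every number of modes exactly when $m\ge n-1$. We have not determined whether a plant can have infinitely many gaps, or what replaces the reflection law for channels with memory.
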